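# Efficiency of Rolling-Horizon Markets in Microgrids With Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study a market that computes, in every period, a competitive equilibrium over the next $H$ periods and carries out only the first. The dynamic loads are batteries, utilities are concave and may vary in time, and unserved energy has a finite cost. Forecasts within a window are exact, and energy left at the end of a window has no continuation value. Among networks whose admissible injections form a polytope, we determine exactly those on which a long look-ahead guarantees efficiency. Call an edge of the polytope *complementary* if it is exposed by positive prices and two injections move in the same direction along it. Without such an edge, the welfare loss per period is at most $\Omega/H$, where $\Omega$ is the value of one full charge of all batteries. With such an edge, there is a single instance with two ideal batteries in which, for every $H$, the market realizes none of the long-run value of storage. A constant loss for every $H$ also occurs with periodic data and utilities that are strictly concave in the inputs. Under linearized voltage constraints, an islanded radial microgrid with a prosumer at every non-reference node has the guarantee if and only if it is a star. Finally, for Lipschitz data with no running utility of stored energy, averaging $H$ staggered markets gives an equilibrium up to $O(1/H)$ per period on every network.

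## I. Introduction

Batteries and electric vehicles (EVs) allow the prosumers of a microgrid to move energy across time, while the network moves it across space. Locational prices can coordinate the two. Building on the static market of Li [2], Salehi, Chen, Petersen, Ratnam, and Shi [1] defined a competitive equilibrium for dynamic loads under voltage constraints and proved that it maximizes social welfare. Later work treats uniform pricing [3] and grid-level objectives [4].

The equilibrium of [1] is computed once, with all data known in advance. A microgrid that operates indefinitely must instead clear a moving window of $H$ periods. Clearing finite windows in sequence can distort incentives [5] and lose welfare [6]. The natural remedy is a longer window. This paper asks when that remedy works.

For one battery, the effect of the horizon is studied in [7]. General guarantees for receding-horizon control rely on a turnpike property [8] or on decaying sensitivity to distant data [9], and a network of batteries need not have either. The closest work is by Lin, Liu, Wierman, and Andrew [10] on server provisioning with switching costs. They show that receding-horizon control is $(1+O(1/H))$-competitive for one server type, that it need not improve with $H$ for several types, and that an averaged controller restores the rate. Müller and Grüne [11] show that a finite-state system can be controlled suboptimally at every horizon. To our knowledge, no earlier result identifies the networks on which look-ahead is enough.

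We obtain the following results for batteries with concave utilities, a finite cost of unserved energy, and a polytope of admissible injections.

- If the polytope has no complementary edge, the loss per period is at most $\Omega/H$. This holds for any number of batteries and any choice among equilibria, without strict concavity. The constant is asymptotically sharp (Theorem 1 and Proposition 2).
- If it has a complementary edge, one fixed instance loses the entire long-run value of storage for every $H$ (Theorem 2). In a second, two-periodic instance, the charging of an EV is postponed until the last window. This persists under small changes of the utilities of the inputs (Theorem 3).
- Radial networks with line limits belong to the first class. The voltage-constrained microgrids of [1] belong to it only if they are stars. DC power flow networks with limits on all lines belong to it only if they are trees (Proposition 1).
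- Under a further Lipschitz assumption, which allows only terminal utilities of stored energy, the averaging idea of [10] gives an approximate competitive equilibrium on every network (Theorem 4).

The dividing line is the substitutes property of economics, whose description by edge directions appears in [12]. Our converse is in the spirit of the maximal domain theorem of Gul and Stacchetti [13], which concerns the existence of static equilibria. The positive result uses the lattice methods of Topkis [14].

Section II sets up the market, Section III contains the results and proofs, Section IV works out a three-prosumer example, and Section V concludes.

## II. Problem Formulation

### A. Microgrids With Dynamic Loads

There are $n$ prosumers $i\in\mathcal N=\{1,\dots,n\}$ and $T$ periods $t=0,\dots,T-1$ of unit length. Prosumer $i$ has a net supply $a_i(t)\in\mathbb R$ and chooses a flexible consumption $c_i(t)\in\mathbb R$. Negative consumption represents backup generation or shed load. The prosumer also owns a finite set $\mathcal B_i$ of batteries, with

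$$x_b(t+1)=A_bx_b(t)+u_b(t),\qquad 0\le x_b(t)\le C_b,\qquad u_b(t)\in\mathcal U_{b,t}.\tag{1}$$

The input $u_b(t)$ draws the energy $h_{b,t}(u_b(t))$, so the injection $p_i(t)$ satisfies

$$p_i(t)\le a_i(t)-c_i(t)-\sum_{b\in\mathcal B_i}h_{b,t}(u_b(t)).\tag{2}$$

The utility of prosumer $i$ in period $t$ is

$$U_{i,t}(c_i(t))+\sum_{b\in\mathcal B_i}\big[f_{b,t}(u_b(t))+g_{b,t}(x_b(t+1))\big].\tag{3}$$

A terminal utility is included in $g_{b,T-1}$. *Welfare* is the sum of (3) over prosumers and periods.

**Assumption 1.** (i) $0<A_b\le1$, and $\mathcal U_{b,t}$ is a compact interval containing $0$. (ii) $U_{i,t}$ is concave, nondecreasing, and $\bar\lambda$-Lipschitz. (iii) $f_{b,t}$, $g_{b,t}$, and $-h_{b,t}$ are continuous and concave. (iv) $g_{b,t}$ and $h_{b,t}$ are nondecreasing, and $f_{b,t}$ is nonincreasing on $u\ge0$.

This allows self-discharge, conversion losses, wear costs, and periods in which a vehicle is unplugged. The next assumption is used only where stated.

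**Assumption 2.** $g_{b,t}=0$ for $t<T-1$, and there is a constant $L$ with $\operatorname{Lip}(f_{b,t})+\bar\lambda\operatorname{Lip}(h_{b,t})\le L$ and $\operatorname{Lip}(g_{b,T-1})\le L$.

We write $\mathcal X=\prod_b[0,C_b]$, $\mathbf C=(C_b)_b$, and $C=\sum_bC_b$. A battery is *ideal* if $A_b=1$, $h_{b,t}(u)=u$, $f_{b,t}=g_{b,t}=0$, and its rate limits never bind.

### B. Microgrid Power Flows

The network requires $\mathbf p(t)\in\mathcal P$, where $\mathcal P\subset\mathbb R^n$ is a nonempty polytope. The main example is the islanded microgrid of [1]. It is a tree on $\mathcal N\cup\{0\}$ with resistances $r_{jk}>0$ and no injection at the reference node $0$. The LinDistFlow model [15] gives

$$\mathcal P=\{\mathbf p:\ \mathbf 1^\top\mathbf p=0,\ \ \underline{\mathbf v}\le\mathbf R\mathbf p\le\overline{\mathbf v}\}.\tag{4}$$

Here $R_{ik}$ is twice the resistance shared by the paths from $0$ to $i$ and from $0$ to $k$, and we take $\underline v_i<0<\overline v_i$.

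### C. Rolling-Horizon Market

A *window* $[t,m)$ consists of the periods $t,\dots,m-1$.

**Definition 1.** Prices $\lambda_i(\tau)$ and a schedule form a *competitive equilibrium* of a window, from a given state, if:

(i) each prosumer maximizes its utility plus its income $\sum_\tau\lambda_i(\tau)p_i(\tau)$ over the window, subject to (1)–(2);

(ii) in each period, $\mathbf p(\tau)$ minimizes $\boldsymbol\lambda(\tau)^\top\mathbf p$ over $\mathcal P$.

For (4), linear programming duality turns (ii) into conditions (ii)–(v) of [1, Definition 1], with nonnegative voltage multipliers. Slater's condition holds for (2), because $c_i$ can be lowered. Hence, by Lagrangian duality as in [1, Theorem 1], equilibria exist, and their schedules are exactly the welfare maximizers of the window.

**Definition 2.** A *run of the rolling-horizon market* with look-ahead $H\le T$ selects, at each time $t$, any competitive equilibrium of $[t,\min\{t+H,T\})$ from the current state, and carries out its first period.

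Let $J_H$ be the welfare of a run. Let $W_t^m(\mathbf x)$ be the maximal welfare of $[t,m)$ from the state $\mathbf x$, with $W_m^m=0$. The optimal welfare is $J^\star=W_0^T(\mathbf x(0))$. The *value of a full charge* is

$$\Omega=\max_{0\le t<m\le T}\big[W_t^m(\mathbf C)-W_t^m(\mathbf 0)\big].$$

### D. Motivating Example (EV Charging)

The EVs of [1] have integrator dynamics, a quadratic cost of charging, and a terminal utility that increases up to the largest allowed state of charge. They satisfy Assumptions 1 and 2 after a shift of the state and a rescaling of the input, once shortages are priced by $U_{i,t}(c)=\bar\lambda\min\{c,0\}$. Unlike [1], we also allow utilities to vary in time.

## III. Main Results

### A. Complementary Edges

**Definition 3.** An edge $E$ of $\mathcal P$ with direction $\mathbf d$ is *complementary* if $d_id_j>0$ for some $i\ne j$, and $E=\arg\min_{\mathcal P}\boldsymbol\lambda^{\circ\top}\mathbf p$ for some vector $\boldsymbol\lambda^\circ$ with positive entries.

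Along such an edge, the network delivers more to one prosumer only by also delivering more to another.

**Proposition 1.** (i) A radial microgrid constrained only by finite line flow limits has no complementary edge.

(ii) The polytope (4) has no complementary edge if and only if the tree on $\mathcal N\cup\{0\}$ is a star.

(iii) Consider DC power flow on a connected simple graph, with a prosumer at every node and a finite positive limit on every line. There is no complementary edge if and only if the graph is a tree.

*Proof.* In each case $\mathbf 1^\top\mathbf p=0$ on $\mathcal P$. Adding a multiple of $\mathbf 1$ to an exposing vector shows that every edge is exposed by positive prices. So only the directions matter.

(i) The polytope is an injective linear image of the box of line flows, cut by the condition that the flows leaving node $0$ sum to zero. An edge changes either one flow away from node $0$ or two flows at node $0$. In both cases its direction is $\mathbf e_i-\mathbf e_j$.

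(ii) In a star, the center has zero voltage deviation. The voltage limits are then line flow limits, and (i) applies.

Suppose that the tree is not a star. Put $\mathbf v=\mathbf R\mathbf p$. Then $\mathbf p=\mathbf Y\mathbf v$, where $\mathbf Y$ is the Laplacian with weights $y_{jk}=1/(2r_{jk})$ and with node $0$ deleted. Let $N_0$ be the set of neighbors of node $0$. The balance condition reads $\sum_{j\in N_0}y_{0j}v_j=0$. Thus $\mathbf v$ ranges over the product of a box in the coordinates outside $N_0$ and a hyperplane section of a box in the coordinates in $N_0$.

If some $k\notin N_0\cup\{0\}$ is not a leaf, then $\mathbf Y\mathbf e_k$ is an edge direction with at least two negative entries.

Otherwise, since the tree has two adjacent non-leaves, these are $0$ and some $j\in N_0$. Then $|N_0|\ge2$, so $v_j$ is not constant on the section. Some edge of the section therefore has direction $\mathbf e_j/y_{0j}-\mathbf e_l/y_{0l}$ with $l\in N_0\setminus\{j\}$. Its image under $\mathbf Y$ is negative at $l$ and at a child of $j$.

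(iii) For a tree, argue as in (i). In general, $\mathcal P$ is the image, under the weighted Laplacian, of the polytope of angles modulo constants with bounded differences across lines. In the interior of an edge, the lines at their limits form a spanning subgraph with exactly two components. The angle direction is the indicator of one component. The injection direction is positive at the endpoints of the cut on one side and negative at those on the other.

If a line lies on a cycle, some edge changes its angle difference. The cut of that edge contains at least two lines, and so has at least three endpoints. Two of them have the same sign. ∎

### B. Networks Without Complementary Edges

We first record the effect of changing the initial state.

**Lemma 1.** Let Assumption 1 hold. Take a schedule of prosumer $i$ on a window, starting from $\mathbf x$, and another initial state $\mathbf x'$.

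(i) If $\mathbf x'\ge\mathbf x$, some schedule from $\mathbf x'$ has the same injections and at least the same utility.

(ii) Under Assumption 2, some schedule from $\mathbf x'$ has the same injections and loses at most $L\sum_{b\in\mathcal B_i}C_b$.

In particular, $W_t^m$ is nondecreasing, and $\Omega\le LC$ under Assumption 2.

*Proof.* (i) In each period use $u_b'=\min\{u_b,\,C_b-A_bx_b'\}$. The states remain ordered, and $0\le u_b'<u_b$ whenever the inputs differ. Assumption 1(iv) gives the claim.

(ii) By (i), it suffices to treat $\mathbf x'=\mathbf 0$. Use $u_b'=\max\{u_b,-A_bx_b'\}$, and reduce $c_i$ by the extra energy drawn. When the inputs differ, $u_b<u_b'\le0$, so $u_b'$ is admissible. The gap $x_b-x_b'$ stays nonnegative and falls by at least $u_b'-u_b$ in each period. Hence the final gap plus $\sum_\tau(u_b'(\tau)-u_b(\tau))$ is at most $C_b$. Each unit of either term costs at most $L$. ∎

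Let $\wedge$ and $\vee$ denote the entrywise minimum and maximum. A function $F$ is *submodular* if $F(\mathbf a\wedge\mathbf b)+F(\mathbf a\vee\mathbf b)\le F(\mathbf a)+F(\mathbf b)$. On a product of intervals, this is equivalent to decreasing differences in each pair of variables [14]. Define the network rent

$$\sigma(\boldsymbol\lambda)=\max_{\mathbf q\in-\mathcal P}\boldsymbol\lambda^\top\mathbf q .$$

**Lemma 2** (cf. [12])**.** If $\mathcal P$ has no complementary edge, then $\sigma$ is submodular on $\mathbb R^n_{\ge0}$.

*Proof.* Fix $j$. Almost every line parallel to $\mathbf e_j$ misses the normal cones of all faces of dimension at least two, and lies in no hyperplane orthogonal to an edge.

Follow such a line through the open orthant, with $\lambda_j$ increasing. The maximizer $\mathbf q=\nabla\sigma$ is a unique vertex except at finitely many points. At each of these it moves along an edge from $\mathbf q$ to some $\mathbf q'$ with $q_j'>q_j$. The edge is not complementary, so $q_i'\le q_i$ for $i\ne j$.

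Thus, for each $s>0$ and $i\neq j$, we have $\partial_i\sigma(\boldsymbol\lambda+s\mathbf e_j)\le\partial_i\sigma(\boldsymbol\lambda)$ almost everywhere. Integration in $\lambda_i$ and continuity give decreasing differences. ∎

The key step is that extending the window never lowers the value of stored energy.

**Lemma 3.** Let Assumption 1 hold, and suppose that $\mathcal P$ has no complementary edge. For $t\le m<T$, the function $I_t^m=W_t^{m+1}-W_t^m$ is nondecreasing on $\mathcal X$.

*Proof.* Let $\mathcal D_t$ be the dynamic programming operator of period $t$, so that $W_t^m=\mathcal D_tW_{t+1}^m$. Since $U_{i,t}$ is nondecreasing, $c_i$ may be restricted to a large compact interval. The input $\mathbf u=\mathbf 0$ is always feasible. Therefore $\mathcal D_t$ preserves the class of finite, concave, upper semicontinuous functions on $\mathcal X$.

For $\Phi$ in this class, put $\widehat\Phi(\boldsymbol\mu)=\max_{\mathbf x\in\mathcal X}\{\Phi(\mathbf x)-\boldsymbol\mu^\top\mathbf x\}$. Then $\Phi(\mathbf x)=\inf_{\boldsymbol\mu}\{\widehat\Phi(\boldsymbol\mu)+\boldsymbol\mu^\top\mathbf x\}$. Write $\Phi\preceq\Psi$ if

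$$\widehat\Phi(\boldsymbol\mu\wedge\boldsymbol\mu')+\widehat\Psi(\boldsymbol\mu\vee\boldsymbol\mu')\le\widehat\Phi(\boldsymbol\mu)+\widehat\Psi(\boldsymbol\mu')\quad\text{for all }\boldsymbol\mu,\boldsymbol\mu'.\tag{5}$$

Orders of this kind are used in monotone comparative statics [16].

*Step 1: if $\Phi\preceq\Psi$, then $\Psi-\Phi$ is nondecreasing.* Let $\mathbf x\le\mathbf x'$. Comparing entries gives

$$(\boldsymbol\mu\wedge\boldsymbol\mu')^\top\mathbf x'+(\boldsymbol\mu\vee\boldsymbol\mu')^\top\mathbf x\le\boldsymbol\mu^\top\mathbf x+\boldsymbol\mu'^\top\mathbf x'.$$

Adding (5), we obtain

$$\Phi(\mathbf x')+\Psi(\mathbf x)\le\big[\widehat\Phi(\boldsymbol\mu)+\boldsymbol\mu^\top\mathbf x\big]+\big[\widehat\Psi(\boldsymbol\mu')+\boldsymbol\mu'^\top\mathbf x'\big].$$

The infimum of the right side is $\Phi(\mathbf x)+\Psi(\mathbf x')$.

*Step 2: if $\Psi$ is nondecreasing, then $0\preceq\Psi$.* The conjugate of the zero function is the separable function $N(\boldsymbol\mu)=\sum_bC_b\max\{-\mu_b,0\}$. In computing $\widehat\Psi$, one may take $x_b=C_b$ whenever $\mu_b\le0$. Hence $\widehat\Psi(\boldsymbol\mu)-N(\boldsymbol\mu)=\widehat\Psi(\boldsymbol\mu\vee\mathbf 0)$, which is nonincreasing. It follows that

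$$N(\boldsymbol\mu\wedge\boldsymbol\mu')+\widehat\Psi(\boldsymbol\mu\vee\boldsymbol\mu')=N(\boldsymbol\mu)+N(\boldsymbol\mu')+(\widehat\Psi-N)(\boldsymbol\mu\vee\boldsymbol\mu')\le N(\boldsymbol\mu)+\widehat\Psi(\boldsymbol\mu').$$

*Step 3: $\mathcal D_t$ preserves $\preceq$.* We omit the index $t$. In the problem defining $\widehat{\mathcal D\Phi}(\boldsymbol\mu)$, use one copy $\mathbf x^+\in\mathcal X$ of the next state in $g$ and another copy in $\Phi$. Dualize (2) with $\boldsymbol\lambda\ge0$, the dynamics with $\boldsymbol\alpha$, and the equality of the copies with $\boldsymbol\beta$.

The Lagrangian is concave and upper semicontinuous on a compact convex set, and affine in the multipliers. The minimax theorem [17] gives

$$\widehat{\mathcal D\Phi}(\boldsymbol\mu)=\inf_{\boldsymbol\lambda\ge0,\,\boldsymbol\alpha,\,\boldsymbol\beta}\big\{K(\boldsymbol\mu,\boldsymbol\lambda,\boldsymbol\alpha,\boldsymbol\beta)+\widehat\Phi(\boldsymbol\beta)\big\},\tag{6}$$

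where

$$\begin{aligned}K={}&\sigma(\boldsymbol\lambda)+\sum_i\max_c\{U_i(c)+\lambda_i(a_i-c)\}+\sum_i\sum_{b\in\mathcal B_i}k_b(\alpha_b,\lambda_i)\\&+\sum_bC_b\max\{A_b\alpha_b-\mu_b,0\}+\sum_b\max_{0\le x\le C_b}\{g_b(x)+(\beta_b-\alpha_b)x\}\end{aligned}$$

and $k_b(\alpha,\lambda)=\max_{u\in\mathcal U_b}\{f_b(u)+\alpha u-\lambda h_b(u)\}$.

Every term of $K$ is submodular. For $\sigma$ this is Lemma 2. The terms containing $U_i$ depend on one variable. The terms in the second line are convex functions of a positively weighted difference of two variables.

For $k_b$, let $\alpha<\alpha'$ and $\lambda>\lambda'$. Take maximizers $u$ at $(\alpha,\lambda')$ and $u'$ at $(\alpha',\lambda)$. Use the smaller of $u,u'$ at $(\alpha,\lambda)$ and the larger at $(\alpha',\lambda')$. Since $h_b$ is nondecreasing, the rearrangement inequality gives

$$k_b(\alpha,\lambda')+k_b(\alpha',\lambda)\le k_b(\alpha,\lambda)+k_b(\alpha',\lambda').$$

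Now take any multipliers in (6) for $(\Phi,\boldsymbol\mu)$ and any for $(\Psi,\boldsymbol\mu')$. Use their minimum for $(\Phi,\boldsymbol\mu\wedge\boldsymbol\mu')$ and their maximum for $(\Psi,\boldsymbol\mu\vee\boldsymbol\mu')$. By the submodularity of $K$ and by (5), the sum of the two objectives does not increase. Taking infima proves $\mathcal D\Phi\preceq\mathcal D\Psi$.

By Lemma 1 and Step 2, $W_m^m\preceq W_m^{m+1}$. Step 3 gives $W_t^m\preceq W_t^{m+1}$, and Step 1 completes the proof. ∎

**Theorem 1.** Let Assumption 1 hold, and suppose that $\mathcal P$ has no complementary edge. Every run satisfies

$$J^\star-J_H\le\big(\lceil T/H\rceil-1\big)\,\Omega .$$

Under Assumption 2, the loss per period is therefore at most $LC/H$.

*Proof.* Let $m_t=\min\{t+H,T\}$. The run earns $W_t^{m_t}(\mathbf x(t))-W_{t+1}^{m_t}(\mathbf x(t+1))$ in period $t$. Summation gives

$$J_H=W_0^H(\mathbf x(0))+\sum_{m=H}^{T-1}I_{m-H+1}^m\big(\mathbf x(m-H+1)\big).$$

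Also,

$$J^\star=W_0^H(\mathbf x(0))+\sum_{m=H}^{T-1}I_0^m(\mathbf x(0)).$$

The operators $\mathcal D_t$ preserve pointwise inequalities and commute with adding constants. Hence, for $t\le s\le m$, all values of $I_t^m$ lie between the infimum and the supremum of $I_s^m$. By Lemma 3, these are $I_s^m(\mathbf 0)$ and $I_s^m(\mathbf C)$.

Choose $s(m)=H\lfloor m/H\rfloor$, which lies in $[m-H+1,m]$. Then

$$J^\star-J_H\le\sum_{m=H}^{T-1}\big[I_{s(m)}^m(\mathbf C)-I_{s(m)}^m(\mathbf 0)\big].$$

The terms with the same value $s(m)=s$ telescope to $W_s^{m_s}(\mathbf C)-W_s^{m_s}(\mathbf 0)\le\Omega$. There are $\lceil T/H\rceil-1$ such values. ∎

**Proposition 2.** Consider one prosumer with one ideal, initially empty battery, and $\mathcal P=\{0\}$, so that $\Omega\le\bar\lambda C$.

(i) For $0<\varepsilon<\bar\lambda$, there are data for which every run loses at least $(\bar\lambda-\varepsilon)C\lfloor T/(H+1)\rfloor$.

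(ii) For any rule that sees only the data up to period $t+H-1$ at time $t$, there are data for which it loses at least $\tfrac14\bar\lambda C\lfloor T/(H+3)\rfloor$.

*Proof.* Let $U_t(c)=\rho(t)\min\{c,0\}$. Unless stated otherwise, $\rho(t)=\bar\lambda$ and $a(t)=0$. A *demand* means $a(t)=-C$. An incomplete last cycle below has no demand.

(i) Use cycles of $H+1$ periods, with $\rho=\varepsilon$ in the first period and a demand in the last. The window starting in the cheap period contains no demand, so nothing is ever bought at the price $\varepsilon$. Each demand costs $\bar\lambda C$ instead of $\varepsilon C$.

(ii) Use cycles with periods numbered $0,\dots,H+2$. Put $\rho=\bar\lambda/2$ in period $0$ and $\rho=0$ in period $H+1$. Place a demand in period $H+2$, and, independently with probability $1/2$, a demand in period $H$.

The stock $x$ after period $0$ is chosen before this coin is seen. It has cost at least $\bar\lambda x/2$, since it was either bought in period $0$ or withheld from the preceding demand. The expected cost per cycle is thus at least $\bar\lambda x/2+\bar\lambda(C-x)/2=\bar\lambda C/2$. With foresight it is $\bar\lambda C/4$. ∎

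**Remark 1.** If all batteries are at one node, the rest of the network can be absorbed into the functions $U_{i,t}$ of that node by partial maximization. The bound of Theorem 1 then holds on every network. Batteries at two nodes are therefore necessary for the failures below.

### C. Networks With a Complementary Edge

Let $E$ be a complementary edge. Relabel the nodes and rescale $\mathbf d$ so that

$$E=\{\mathbf p^\circ-s\mathbf d:\ |s|\le20\},\qquad d_1,d_2>0.$$

Note that $\mathbf d^\top\boldsymbol\lambda^\circ=0$. At nodes $i=1,2$, we measure energy in *units* of size $d_i$. The price of a unit is written as $d_i\lambda_i=\pi_i+\nu_i$, where $\pi_i=d_i\lambda_i^\circ$.

All vertices outside $E$ are strictly worse for $\boldsymbol\lambda^\circ$. After multiplying $\boldsymbol\lambda^\circ$ by a large constant, we may therefore assume $\pi_1,\pi_2\ge4$ and the following property.

**(P)** If $|\nu_1|,|\nu_2|\le3$ and $|\lambda_k-\lambda_k^\circ|\le1$ for $k\ge3$, then $\boldsymbol\lambda>0$ and $\arg\min_{\mathcal P}\boldsymbol\lambda^\top\mathbf p\subseteq E$.

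We construct two instances, whose data depend on neither $H$ nor $T$. In both, each prosumer $k\ge3$ has no battery, net supply $p_k^\circ$, and utility $\lambda_k^\circ c$. Prosumer $i\in\{1,2\}$ has net supply $p_i^\circ$ less $\delta_i(t)$ units, where

$$(\delta_1(t),\delta_2(t))=(4,0)\ \text{ for even }t,\qquad(0,4)\ \text{ for odd }t.$$

It has the utility $U_{i,t}(c)=\pi_ic-\kappa(t)|c|$. It also owns an ideal battery, called its *buffer*, with state $z_i\in[0,13]$ and input $u_i\in[-14,14]$. Initially $(z_1,z_2)=(2,0)$.

**Instance A.** We take $\kappa(t)=1-2^{-t-1}$.

**Instance B.** We take $\kappa(t)=1$ for even $t$ and $\kappa(t)=2$ for odd $t$. Buffer 2 is given the wear cost $f(u)=-|u|/10$. In addition, each of the two prosumers owns an initially empty EV with $A_b=1$, capacity $1$, input in $[0,1]$, and $g(x)=x/4$ in every period. In even periods the EV can charge *at home*, with $h(u)=u$ and $f=0$. In odd periods it can charge *at work*, outside the microgrid, with $h=0$ and $f(u)=-\pi_iu$.

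An *$\eta$-perturbation* of Instance B adds an arbitrary concave $\eta$-Lipschitz function to each $U_{i,t}$ and each $f_{b,t}$. Constants in $O(\eta)$ depend only on $\mathbf d$. For Instance A, read $\eta=0$.

**Lemma 4.** Let $\eta$ be small. In every equilibrium of a window $[t_0,m)$ of either instance, (2) holds with equality, $\mathbf p(t)=\mathbf p^\circ-s(t)\mathbf d$, $\nu_1(t)+\nu_2(t)=O(\eta)$, and $z_1(m)=z_2(m)=0$.

*Proof.* Each price is a supergradient of $U_{i,t}$ at $c_i(t)$. Hence (P) applies, which gives the first two claims. With $w_i(t)$ denoting home charging, the balance at nodes $i=1,2$ reads

$$c_i(t)=s(t)-\delta_i(t)-u_i(t)-w_i(t).\tag{7}$$

The network maximizes $s\,\mathbf d^\top\boldsymbol\lambda$, and $\mathbf d^\top\boldsymbol\lambda=\nu_1+\nu_2+O(\eta)$. If $s=20$, then $c_1,c_2\ge20-4-13-1>0$. This gives $\nu_1,\nu_2\le-\frac12+O(\eta)$, so the network would choose $s=-20$, a contradiction. Similarly, $s=-20$ gives $c_1,c_2<0$ and a contradiction. Thus $|s|<20$ and $\mathbf d^\top\boldsymbol\lambda=0$.

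The optimality conditions of buffer $i$ provide multipliers $\pi_i+\mu_i(t)$ for its dynamics, with $\mu_i(m)=-\pi_i$, such that

$$\begin{gathered}\mu_i(t)-\nu_i(t)\in\partial(-f)(u_i(t)),\\ z_i(t+1)>0\ \Rightarrow\ \mu_i(t+1)\ge\mu_i(t),\\ z_i(t+1)<13\ \Rightarrow\ \mu_i(t+1)\le\mu_i(t).\end{gathered}\tag{8}$$

Since $\mu_i(m-1)\ge-2.1-O(\eta)>-\pi_i$, we have $z_i(m)=0$. ∎

Define the centered imbalance $\zeta(t)=z_1(t)-z_2(t)-2(-1)^t$. By (7) and Lemma 4, $\zeta(0)=0$, and every equilibrium of a window ending at $m$ satisfies

$$\zeta(t+1)=\zeta(t)+\big(c_2(t)-c_1(t)\big)+\big(w_2(t)-w_1(t)\big),\qquad\zeta(m)=-2(-1)^m.\tag{9}$$

The target $\zeta(m)$ changes sign whenever the window advances, however long the window is.

**Theorem 2.** Suppose that $\mathcal P$ has a complementary edge. Instance A satisfies Assumptions 1 and 2, with $\Omega$ bounded independently of $T$. Let $J_\emptyset$ be its optimal welfare when the two batteries are removed. For all $1\le H\le T$ and every run,

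$$J^\star-J_H\ge2(T-H),\qquad0\le J_H-J_\emptyset\le2\pi_1+4H.$$

Hence, for every fixed $H$, the market realizes a vanishing fraction of the value of storage $J^\star-J_\emptyset$ as $T\to\infty$.

*Proof.* The assumptions are immediate, and Lemma 1 bounds $\Omega$.

Consider any schedule on $E$ with equality in (2) and empty final buffers. The prosumers $k\ge3$ receive $s\sum_{k\ge3}\lambda_k^\circ d_k=-s(\pi_1+\pi_2)$ in each period. By (7), the welfare of the window is

$$\sum_{i=1}^2\pi_i\Big(z_i(t_0)-\sum_t\delta_i(t)\Big)-\sum_t\kappa(t)\big(|c_1(t)|+|c_2(t)|\big).\tag{10}$$

Let $|\zeta(t_0)|\le2$. By (9), the last sum is at least $\kappa(t_0)|\zeta(m)-\zeta(t_0)|$. Since $\kappa$ is strictly increasing, equality requires $c_1(t)=c_2(t)=0$ for $t>t_0$.

Equality is attainable. Put $c_1(t_0)=\zeta(t_0)-\zeta(m)$ and all other $c_1(t),c_2(t)$ equal to zero. This determines $z_1-z_2$, which lies in $[-4,4]$. After $t_0$, keep the smaller buffer empty. Then (7) gives $|s(t)|\le17$, so the schedule is feasible.

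Every equilibrium therefore moves $\zeta$ to its target in the first period, and $|\zeta|\le2$ persists along the run. This costs $2\kappa(0)$ at time $0$, $4\kappa(t)$ at times $1\le t\le T-H$, and nothing afterwards. With $B=-\sum_{t<T}\sum_i\pi_i\delta_i(t)$, formula (10) gives

$$J_H=B+2\pi_1-2\kappa(0)-4\sum_{t=1}^{T-H}\kappa(t).\tag{11}$$

The case $H=T$ gives $J^\star$.

The proof of Lemma 4 also applies without buffers. Then (7) forces $|c_1(t)-c_2(t)|=4$, and $s(t)=0$ is feasible. Thus $J_\emptyset=B-4\sum_{t<T}\kappa(t)$. The claims follow from $\frac12\le\kappa<1$. ∎

**Corollary 1.** For a polytope $\mathcal P$, the following are equivalent.

(i) There is a sequence $\varepsilon_H\to0$ such that $J^\star-J_H\le\varepsilon_H\Omega T$ for all data satisfying Assumption 1, all $H\le T$, and all runs.

(ii) Statement (i) holds with $\varepsilon_H=1/H$.

(iii) $\mathcal P$ has no complementary edge.

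For the microgrid (4), these statements hold if and only if the network is a star.

*Proof.* Theorem 1 gives (iii)⇒(ii), and (ii)⇒(i) is clear. Theorem 2 with $T=2H$ gives (i)⇒(iii). The last claim is Proposition 1(ii). ∎

### D. Robust Failure With Periodic Data

Instance A uses piecewise linear utilities and a drifting cost. Neither is needed for a constant loss.

**Theorem 3.** Suppose that $\mathcal P$ has a complementary edge. There is $\eta>0$ such that the following holds for every $\eta$-perturbation of Instance B, all $1\le H<T$, and every run. One of the two EVs receives no charge in periods $0,\dots,T-H$, and

$$J^\star-J_H\ge\tfrac14(T-H)-\max\{\pi_1,\pi_2\}-1.$$

Moreover, $\Omega$ is bounded independently of $T$.

*Proof.* From empty batteries, any state can be reached in one period at bounded extra cost, without changing the injections. This bounds $\Omega$.

If $H=1$, a unit of EV charge costs at least $\pi_i-2-O(\eta)>\frac14$, so neither EV charges. Let $H\ge2$.

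Call a period *raising* if $c_2>c_1$ and *lowering* if $c_2<c_1$. In a raising period, $c_1<0$ or $c_2>0$. Lemma 4 then gives $\nu_1\ge1-O(\eta)$ and $\nu_2\le-1+O(\eta)$. In a lowering period the indices are exchanged.

In Steps 1–3, we consider an equilibrium of a window $[t_0,m)$ of length $H$, with $|\zeta(t_0)|\le2$ and $z_2(t_0)\le6$.

*Step 1: the imbalance is bounded.* Suppose that $t$ is raising and $\zeta(t+1)>3$. As long as $\zeta>2$, buffer 1 is nonempty. By (8), $\mu_1$ then stays above $1-O(\eta)$, so no period is lowering. EV 1 can reduce $\zeta$ by at most $1$ in total. By induction, $\zeta(m)>2$, which contradicts (9).

Hence $\zeta\le3$ after each raising period. Outside raising periods, it can increase by at most $1$ in total. So $\zeta\le4$. The same argument with $\mu_2$, which is within $0.1+O(\eta)$ of $\nu_2$, gives $\zeta\ge-4$. Thus $|z_1-z_2|\le6$.

*Step 2: prices are nearly constant in the window.* By (8) and Lemma 4, $|\mu_1+\mu_2|\le0.1+O(\eta)$ in every period. This sum is $0.1+O(\eta)$ when $u_2>0$, and $-0.1+O(\eta)$ when $u_2<0$.

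Suppose that $z_2>6$ on a maximal interval of times. Buffer 2 enters this interval by charging and leaves it by discharging. Both buffers are nonempty on it, by Step 1, so $\mu_1+\mu_2$ cannot decrease across it. This is a contradiction.

Therefore $z_2\le6$ and $z_1\le12$ throughout. Neither buffer is ever full, so both $\mu_i$ are nonincreasing. Since their sum is nearly constant, each $\mu_i$ varies by at most $0.2+O(\eta)$ over the periods of the window. The same then holds for $\nu_1$ and $\nu_2$. In particular,

$$\text{some period is raising}\ \Rightarrow\ \nu_1\ge0.8-O(\eta)\ \text{ and }\ \nu_2\le-0.8+O(\eta)\ \text{ throughout},\tag{12}$$

and symmetrically for lowering periods. A window cannot contain both kinds.

The window contains an even period, in which $|\nu_i|\le1+O(\eta)$. Thus $|\nu_i|\le1.2+O(\eta)$ throughout. It follows that $c_1=c_2=0$ in odd periods, so $\zeta$ does not change in them.

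*Step 3: the EVs avoid expensive periods.* Moving EV charge to an adjacent period of the window is always feasible, and changes the state utility by $\frac14$ per unit. Hence EV $i$ does not charge at home in a period with $\nu_i\ge\frac12$. It does not charge at work if $\nu_i\le-\frac12$ in the next period of the window.

*Step 4: one EV always waits.* Let $H$ be odd. For even $H$, exchange the indices $1,2$ and the sign of $\zeta$ in this step. By (9), the target is $+2$ when $t_0$ is even and $-2$ when $t_0$ is odd.

The first window must increase $\zeta$ by $2$, so it contains a raising period. By (12) and Step 2, EV 2 gains by moving any later charge to period $0$. The gain per unit is at least $\frac12-0.2-O(\eta)$ from an even period, and more from an odd one. If EV 2 is not full after period $0$, further charging in that period must therefore be unprofitable. Thus

$$\text{EV 2 is full after period }0,\quad\text{or}\quad H/4-\pi_2\le-0.8+O(\eta).\tag{13}$$

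We show by induction on $t_0\le T-H$ that $0\le\zeta(t_0)\le2$, that $z_2(t_0)\le6$, and that EV 1 does not charge in period $t_0$. Step 2 preserves the bound on $z_2$.

Let $t_0$ be odd. The plan must reduce $\zeta$ by at least $2$, so it contains a lowering period. Then $\nu_1\le-\frac12$ throughout, and EV 1 does not charge at work in period $t_0$. Also $\zeta(t_0+1)=\zeta(t_0)$.

Let $t_0$ be even. If the plan had a lowering period, it would have no raising period and no home charging of EV 2. This would give $\zeta(m)<\zeta(t_0)\le2$, which is impossible.

Suppose next that the plan charges EV 1 at home. By (12) and Step 3, it has no raising period, so $t_0>0$. Since $\zeta(m)\ge\zeta(t_0)$, EV 2 must charge at home in some period $\tau$. The second alternative in (13) therefore holds. Charging at $\tau$ yields at most $H/4$ per unit, so

$$\nu_2(\tau)\le H/4-\pi_2+O(\eta)\le-0.8+O(\eta).$$

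By Step 2, $\nu_1\ge0.6-O(\eta)$ throughout, which contradicts Step 3.

So the plan does not charge EV 1 at home, and $\zeta$ is nondecreasing along it. Hence $\zeta(t_0)\le\zeta(t_0+1)\le2$, which completes the induction.

*Step 5: the loss.* For any $H\geq1$, modify the run by filling the waiting EV at work in period $1$ and cancelling its later charging. This is feasible, since (2) is an inequality. It gains $\frac14$ in each of the periods $1,\dots,T-H$, and costs at most $\pi_i+2\eta$. ∎

**Remark 2.** Adding small multiples of $-u^2$ and $-\sqrt{1+c^2}$ gives two-periodic data that satisfy Assumption 1 and are strictly concave in every input. Each window then has a unique equilibrium schedule, and the loss persists. The perturbations do not include self-discharge or changes of the state utilities $g_{b,t}$. We make no claim that the failure survives these uniformly in $H$.

### E. Staggered Markets

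The loss in Theorems 2 and 3 is caused by the way the market is re-cleared. We now apply the averaging idea of [10] to both schedules and prices.

For $j=1,\dots,H$, market $j$ cuts the horizon at the times $t\in\{1,\dots,T-1\}$ with $t\equiv j\pmod H$. It clears the resulting blocks one after another and keeps its own record of the states. The *staggered market* carries out the average of the $H$ schedules and posts the average of the $H$ prices. It looks at most $H$ periods ahead.

Let $\Pi_i(\boldsymbol\Lambda)$ be the largest payoff of prosumer $i$ over the whole horizon at the prices $\boldsymbol\Lambda$, and put

$$G(\boldsymbol\Lambda)=\sum_i\Pi_i(\boldsymbol\Lambda)+\sum_t\sigma(\boldsymbol\lambda(t)).$$

For a feasible schedule with welfare $J$, the difference $G(\boldsymbol\Lambda)-J$ is the total payoff forgone by the prosumers and the network. It vanishes exactly at a competitive equilibrium of $[0,T)$.

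**Theorem 4.** Let Assumptions 1 and 2 hold. For every polytope $\mathcal P$, the schedule of the staggered market is feasible. Its welfare $J$ and prices $\boldsymbol\Lambda$ satisfy

$$J^\star-J\le G(\boldsymbol\Lambda)-J\le LC\,(T-1)/H.$$

*Proof.* Feasibility follows from convexity, and the first inequality is weak duality.

Let market $j$ have $n_j$ cuts, prices $\boldsymbol\Lambda^j$, and welfare $J^j$. Take any schedule of prosumer $i$ over the whole horizon. On each block after the first, Lemma 1(ii) reproduces its injections from the state recorded by market $j$, at a cost of at most $L\sum_{b\in\mathcal B_i}C_b$. The resulting payoff is at most the equilibrium payoff of that block. Summing over blocks and prosumers, and using Definition 1(ii), gives

$$G(\boldsymbol\Lambda^j)\le J^j+n_jLC.$$

Now average over $j$. The function $G$ is convex, welfare is concave, and $\sum_jn_j=T-1$. ∎

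## IV. Illustrative Example

**Example 1.** Consider the line $0$–$1$–$2$–$3$ with $r_{jk}=\frac12$ and voltage deviations in $[-20,20]$, in normalized units. Then $v_1=0$ and

$$\mathbf p=(-v_2,\ 2v_2-v_3,\ v_3-v_2)^\top .$$

The prices $\boldsymbol\lambda^\circ=(4,9,14)^\top$ expose the edge $v_3=-20$, with $\mathbf p^\circ=(0,20,-20)^\top$ and $\mathbf d=(1,-2,1)^\top$. Node 3 is at its lower voltage limit. It can receive more power only if $v_2$ rises, and this sends the same amount to node 1.

Property (P) holds with prosumers 1 and 3 in the roles of 1 and 2. In Instance A, the window starting at time $t$, for $1\le t\le T-H$, is cleared by the constant prices

$$\big(4\pm\kappa(t),\ 9,\ 14\mp\kappa(t)\big),$$

with the upper signs when $t+H$ is odd. The price announced for a fixed delivery period thus oscillates at every clearing. The following values come from (10) and (11).

| Operation | Welfare per period as $T\to\infty$ |
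|---|---|
| One equilibrium over the whole horizon | $-36$ |
| No batteries | $-40$ |
| Rolling-horizon market, any $H$ | $-40$ |
| Staggered market | at least $-36-4/H$ |

The last entry holds because each block moves $\zeta$ only once, at a cost of at most $4$.

## V. Conclusions

We have determined when the welfare theorem for a market with batteries survives rolling-horizon operation. For concave utilities, exact forecasts, and no continuation value, polytopic networks fall into two classes. Without a complementary edge, the loss per period is at most $\Omega/H$. With one, there are fixed data for which no look-ahead recovers any long-run value from storage. The second class contains every voltage-constrained microgrid (4) other than a star. Under Assumption 2, staggered markets restore the $1/H$ rate on all networks, with prices that form an approximate equilibrium. The negative results are worst-case statements. The loss under random supply, and the effect of learned continuation values, remain to be studied.
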